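# The Exact Power Limit for Reliable Selection of CATE Predictions under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliable selection seeks candidates whose predicted conditional average treatment effect (CATE) lies within a tolerance of the truth, while controlling the false discovery rate (FDR). Denoised Conformal Alignment (Lu, Chi and Zhang, 2026) aims to gain power by subtracting a variance estimate from a noisy proxy error. We determine how much power any method can have when FDR control must hold in finite samples. We assume known propensities with overlap, nonatomic covariates and symmetric noise, with arbitrary heteroskedasticity and no smoothness. A procedure is valid exactly when it controls the average, over its selections, of a Fréchet bound with four marginals. This gives a ceiling on power that no amount of labeled data raises. Under mild regularity, a conformal procedure attains the ceiling asymptotically, after randomizing its level if necessary.

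Valid CATE selection necessarily controls the FDR for individual treatment effects, and it can be strictly harder. In a Gaussian trial with a perfect predictor and a large tolerance, the critical FDR level is asymptotically 2 times the proxy's exceedance probability for individual effects, and 2.658… times for the CATE. Knowing the exact variances, with no bound on higher moments, leaves this constant unchanged.

## 1 Introduction

A treatment effect model is often used only on the people for whom it appears accurate. Lu, Chi and Zhang (2026) formalize this as *reliable selection*: choose candidates so that, in expectation, at most a fraction $\alpha$ of them have a CATE error of $c$ or more.

If the errors were observed on a calibration set, conformal selection would solve the problem (Jin and Candès, 2023; Gui, Jin and Ren, 2024). They are not observed, and doubly robust proxies for them are noisy. Denoised Conformal Alignment (DCA) therefore subtracts an estimated variance from the squared proxy. Its authors argue that this step is needed to retain power. We ask: *how much of the noise can be removed before the guarantee is lost?*

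We answer this for symmetric noise, a class that contains the heteroskedastic Gaussian and Student models in their simulations. Symmetry makes inference possible with unbounded outcomes. It also creates a specific obstruction: the uniform law on any two numbers is symmetric. Take two treated outcomes and two control outcomes. Without smoothness, they could be the entire outcome distributions of a small subgroup that the data cannot resolve. The CATE of that subgroup would be a difference of two midpoints. A valid procedure must allow for the worst such grouping of the outcomes into quadruples. We show that it need allow for nothing else.

Our contributions, for known propensities and nonatomic covariates, are as follows.

(i) We characterize all procedures with finite-sample FDR control under symmetric noise (Theorem 4.2), and find their optimal limiting power at each law satisfying mild regularity conditions (Theorem 4.3).

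(ii) We give a conformal procedure that is valid for all calibration and test sizes (Theorem 4.1). It attains the limit, up to a randomization of its level. By contrast, DCA can have FDR tending to one with exact nuisance functions (Proposition 3.1).

(iii) We bound the value of variance information when higher moments are unrestricted. Lower bounds on the variances are worth nothing, and exact variances are worth at most a doubling of $\alpha$ (Proposition 4.4). In a Gaussian example we compute the constants (Theorem 5.4). An optimal rule there *adds* uniform noise to the raw proxy.

## 2 Preliminaries and Problem Formulation

We observe $n$ i.i.d. reference triples $(X_i,T_i,Y_i)\in\mathbb R^d\times\{0,1\}\times\mathbb R$ and the covariates $X_{n+1},\dots,X_{n+m}$ of $m$ further independent units. Let $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$ and $\tau=\mu_1-\mu_0$. For a fixed black-box predictor $\hat\tau$, put $\theta=\tau-\hat\tau$ and $A=|\theta|$. A candidate is reliable if $A(X)<c$, where $c>0$.

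**Assumption 2.1 (Design and noise).** Treatment is unconfounded, and the propensities $e_t(x)=\mathbb P(T=t\mid X=x)\ge\eta>0$ are known. Given $X=x$, each $Y(t)$ is symmetric about $\mu_t(x)$ and has finite variance $\sigma_t^2(x)$.

Fix the covariate law and the propensities, and let $\mathcal P$ be the class of all laws satisfying Assumption 2.1. The means and the noise laws may depend on $x$ in any measurable way.

A procedure, possibly randomized, returns $\mathcal S\subseteq\{1,\dots,m\}$. For a function $\lambda$, write
$$\langle\lambda\rangle_{\mathcal S}=\frac{\sum_{j\in\mathcal S}\lambda(X_{n+j})}{|\mathcal S|\vee1}.$$
With $\mathcal H_1$ the set of reliable candidates,
$$\mathrm{FDR}=\mathbb E\langle\mathbf 1\{A\ge c\}\rangle_{\mathcal S},\qquad \mathrm{Power}=\mathbb E\frac{|\mathcal S\cap\mathcal H_1|}{|\mathcal H_1|\vee1}.$$

**Objective.** Fix $\alpha\in(0,1)$. A procedure is *valid* on a class if $\mathrm{FDR}\le\alpha$ at every law in the class, for the given $n$ and $m$. We seek the largest power at a law $P$ among procedures valid on $\mathcal P$.

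Define the residual $R=Y-\hat\tau(X)$ if $T=1$, and $R=-Y$ if $T=0$. Let $F_t^x$ be its law given $X=x$ and $T=t$. The means of $F_1^x$ and $F_0^x$ sum to $\theta(x)$.

**Definition 2.2 (Four-point and two-point costs).**
$$\ell(x)=\max\mathbb P\big(|R_1+R_1'+R_0+R_0'|\ge2c\big),\qquad \ell_2(x)=\max\mathbb P\big(|R_1+R_0|\ge c\big),$$
where the maxima run over all couplings with $R_t,R_t'\sim F_t^x$.

The cost $\ell_2(x)$ is the largest probability, over joint laws of the potential outcomes, that $\hat\tau(x)$ misses the individual treatment effect (ITE) $Y(1)-Y(0)$ by at least $c$. Neither cost depends on the propensities. They satisfy
$$\mathbf 1\{A\ge c\}\le\ell,\qquad \ell_2\le\ell\le2\ell_2. \tag{1}$$
For the first inequality, let $R_t'$ be the reflection of $R_t$ about its mean. For the second, take $R_t'=R_t$. The third is a union bound.

## 3 Methodology: Four-Point Conformal Alignment (FCA)

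### 3.1 Why Variance Subtraction Loses Validity

Given fitted means $\hat\mu_t$, the doubly robust pseudo-outcome and raw proxy are
$$\phi=\hat\mu_1(X)-\hat\mu_0(X)+(2T-1)\frac{Y-\hat\mu_T(X)}{e_T(X)},\qquad \tilde A=|\phi-\hat\tau(X)|.$$
DCA labels a calibration unit by $B=\mathbf 1\{\tilde A^2-\rho\hat V(X)\ge c^2\}$, where $\hat V$ estimates $V=\operatorname{Var}(\phi\mid X)$. Given scores $S_i$, it applies the Benjamini–Hochberg (BH) procedure at level $\alpha$ to
$$p_j=\frac{1+\sum_{i\in\mathcal D_{\rm cal}}B_i\mathbf 1\{S_i\le S_{n+j}\}}{1+|\mathcal D_{\rm cal}|}. \tag{2}$$

**Proposition 3.1 (Failure with exact nuisances).** For every $\rho>0$, there are a law in $\mathcal P$ with $e_t\equiv1/2$ and bounded outcomes, and a predictor with $A\equiv2c$, such that DCA with the true $\mu_t$ and $V$ has $\mathrm{FDR}\to1$ as $|\mathcal D_{\rm cal}|\to\infty$. This holds for any score and any $m$.

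The example meets the assumptions of Theorem 4.6 of Lu et al., so that theorem fails as stated for fixed black-box predictors. Its proof infers from nuisance consistency that the denoised proxy converges to $A$. Subtracting the variance corrects the mean of the squared proxy, but does not remove its randomness.

### 3.2 Stage 1: Learning an Admissible Label

We keep (2) and change the label. Call a pair $h_1,h_0:\mathbb R\to[0,2]$ *admissible* if
$$h_1(y_1)+h_1(y_1')+h_0(y_0)+h_0(y_0')\ge2\quad\text{whenever}\quad|y_1+y_1'+y_0+y_0'|\ge2c. \tag{3}$$

Let $\mathcal I_k$ partition $\mathbb R$ into the dyadic intervals of length $2^{-k}$ in $[-k,k)$ and two half-lines. Let $\mathcal A_k$ consist of the pairs $h_t(x,y)$ that are constant on the cells of $\mathcal I_k^{d+1}$ and admissible for each $x$. Define
$$L_h=h_T(X,R)/e_T(X)\in[0,2/\eta].$$
Stage 1 minimizes the training average of $L_h$ over $\mathcal A_k$. This is one finite linear program per covariate cell.

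### 3.3 Stage 2: Conformal Calibration and Selection

Stage 2 turns the fitted label into a coin flip and adjusts the BH level to match.

**Algorithm 1 (FCA).** Put $\kappa=\eta/2$. Choose $k=k_n\to\infty$ with $|\mathcal I_k|^{d+1}=o(n)$.

1. Split the reference data into halves $\mathcal D_{\rm tr}$ and $\mathcal D_{\rm cal}$.
2. Let $\hat h$ minimize the average of $L_h$ on $\mathcal D_{\rm tr}$ over $\mathcal A_k$.
3. On each cell of $\mathcal I_k^d$, let $\hat\ell$ and $\hat\theta$ be the training averages of $L_{\hat h}$ and $R/e_T(X)$. Set both to zero on empty cells.
4. Score calibration and test units by $S=\hat\ell(X)+\mathbf 1\{|\hat\theta(X)|\ge c\}+U/n$, with independent $U\sim\mathrm{Unif}[0,1]$.
5. On $\mathcal D_{\rm cal}$, draw labels $B_i\sim\mathrm{Bernoulli}(\kappa L_{\hat h,i})$ independently.
6. Apply BH at level $\kappa\alpha$ to (2).

## 4 Theoretical Analysis

We prove, in order: (i) finite-sample validity of FCA; (ii) a constraint on every valid procedure; (iii) the exact power limit; and (iv) the effect of a variance oracle. All proofs are in Appendix B.

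### 4.1 Finite-Sample FDR Control

**Theorem 4.1 (Validity).** For every $P\in\mathcal P$ and all $n,m$, FCA satisfies
$$\mathrm{FDR}\le\mathbb E_P\langle\ell\rangle_{\mathcal S}\le\alpha .$$

No fitted quantity needs to be accurate. Controlling $\ell$ looks wasteful, since $\ell$ can be large for a perfect prediction. The next result shows that it is unavoidable.

### 4.2 Every Valid Procedure Pays the Four-Point Cost

**Theorem 4.2 (Characterization of validity).** If a procedure is valid on $\mathcal P$, then at every $P\in\mathcal P$,
$$\mathbb E_P\langle\ell\rangle_{\mathcal S}\le\alpha+\binom{n+m}{2}\mathbb P(X_1=X_2).$$
Hence, for nonatomic covariates, a procedure is valid on $\mathcal P$ if and only if $\mathbb E_P\langle\ell\rangle_{\mathcal S}\le\alpha$ for every $P\in\mathcal P$, with $\ell$ computed under $P$.

The theorem covers every proxy, variance estimator, tuning rule and form of data reuse. It also covers a procedure that has the true nuisance functions of $P$ built in as guesses, provided it remains valid when those guesses are wrong.

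### 4.3 The Exact Power Limit

Let $\pi_1=\mathbb P(A<c)$. Let $C(r)$ be the integral over $[0,r]$ of the quantile function of $\ell(X)$. This is the least total cost of a fraction $r$ of the population. For $a\ge0$, define
$$r(a)=\max\{r\in[0,1]:C(r)\le ar\},\qquad\beta(a)=\min\{1,r(a)/\pi_1\}.$$
Let $\bar\beta$ be the least concave majorant of $\beta$ on $[0,\infty)$, and let $a_0=\operatorname{ess\,inf}\ell(X)$.

**Theorem 4.3 (Optimal power).** Let the covariates be nonatomic, and let $P\in\mathcal P$ have $\pi_1>0$.

(a) For all $n,m$, every procedure valid on $\mathcal P$ satisfies
$$\mathrm{Power}_P\le\bar\beta(\alpha)+\Big(\frac2{\pi_1}+\frac1{2\alpha}\Big)m^{-1/4}.$$
If $|\mathcal S|/m$ converges in probability to a constant as $m\to\infty$, then $\limsup\mathrm{Power}_P\le\beta(\alpha)$.

Suppose also that $\mathbb ER^2<\infty$ and $\mathbb P(A=c)=0$, and let $n,m\to\infty$ at any relative rate.

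(b) If $\alpha\ne a_0$, FCA has $|\mathcal S|/m\to r(\alpha)$ in probability and $\mathrm{Power}_P\to\beta(\alpha)$.

(c) For every $\alpha$, the supremum of $\mathrm{Power}_P$ over procedures valid on $\mathcal P$ tends to $\bar\beta(\alpha)$. FCA at a random level, whose law may depend on $P$, comes arbitrarily close to this limit.

The bound in (a) does not involve $n$. The concave majorant appears because FDR is an expectation, so a procedure may alternate between strict and lax levels. Among procedures whose yield stabilizes, FCA is optimal at every law and level covered by (b), without knowing the law.

### 4.4 Variance Oracles and Individual Effects

Let $\mathcal P_\ge(P)$ contain the laws in $\mathcal P$ whose conditional variances are, in both arms, at least those of $P$. Let $\mathcal P_=(P)$ contain those with equal variances. The first class expresses a promise never to over-subtract. On the second, the oracle variance $V=\sigma_1^2/e_1+\sigma_0^2/e_0$ is known exactly.

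**Proposition 4.4 (Value of the variance).** Let the covariates be nonatomic and $P\in\mathcal P$.

(a) A procedure valid on $\mathcal P_\ge(P)$ is valid on all of $\mathcal P$.

(b) A procedure valid on $\mathcal P_=(P)$ satisfies $\mathbb E_P\langle\ell_2\rangle_{\mathcal S}\le\alpha$. Thus it controls the FDR for the ITE hypotheses $|Y(1)-Y(0)-\hat\tau(X)|\ge c$, under every joint law of the potential outcomes compatible with $P$. Its power obeys Theorem 4.3(a) with $2\alpha$ in place of $\alpha$.

Lu et al. target the CATE because the ITE is not identified. In our setting this choice does not make the guarantee easier to obtain.

## 5 Explicit Examples

Throughout this section the covariates are nonatomic. In Propositions 5.1 and 5.2, the noise under $P$ is $\sigma(x)\xi$ in both arms, with $\sigma(x)>0$. The density $f$ of $\xi$ is positive, continuous, even and nonincreasing on $[0,\infty)$. Write
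$$\Psi(y)=\mathbb P(\xi\ge y),\qquad z_\pm=\frac{c\mp\theta(x)}{2\sigma(x)}.$$

**A signal-to-noise barrier.** For small tolerances, no valid procedure beats a coin that selects everyone with probability $\alpha$.

**Proposition 5.1.** Let $\hat\tau$ be any predictor. Then $\mathbb P_P(\mathcal S\ne\emptyset)\le\alpha$ in each of the following cases.

(a) The procedure is valid on $\mathcal P_=(P)$, and $c$ is at most the interquartile range of $\sigma(x)\xi$ for all $x$.

(b) $\xi\sim N(0,1)$, the procedure is valid for all laws with noise $N(0,\rho\sigma^2(x))$ for some $\rho\in(0,1)$, and $c\le1.348\sqrt{1-\rho}\,\sigma(x)$ for all $x$.

Part (b) shows that the barrier survives when the noise is known to be Gaussian and a fixed fraction of its variance is known to be real.

**The cost in closed form.** Define
$$D(z)=\inf_{w>0}\int_{-1}^3\Psi(z+ws)\,ds .$$

**Proposition 5.2.** If $D(z_+)\le1/2$ and $D(z_-)\le1/2$, then $\ell(x)=D(z_+)+D(z_-)$. If $\theta(x)=0$, then $\ell(x)=\min\{1,2D(c/(2\sigma(x)))\}$.

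For a perfect predictor, the cost is nondecreasing in $\sigma(x)$. The optimal rule therefore ranks candidates by their noise level, which is the behavior that denoising was meant to remove.

**A label that adds noise.** The formula for $D$ suggests a simple procedure.

**Proposition 5.3.** Let $e_t\equiv1/2$. Fix any $\hat\mu_t$, any score with a continuous distribution, and any $w\ge0$. Label the calibration units by
$$B=\mathbf 1\{\tilde A\ge c+wU\},\qquad U\sim\mathrm{Unif}[-1,3]\text{ independently}.$$
Then BH at level $\alpha/4$ applied to (2) is valid on $\mathcal P$.

**Gaussian constants.** Let $P$ have $e_t\equiv1/2$, noise $N(0,\sigma^2)$ in both arms, and $\hat\tau=\tau$. Put $z=c/(2\sigma)$ and $q=2\bar\Phi(z)$, where $\bar\Phi$ is the normal survival function. With exact nuisances, $q=\mathbb P(\tilde A\ge c)$.

For a given validity requirement, the *critical level* $\alpha^*$ is the infimum of the levels at which some sequence of valid procedures has $\mathbb E_P|\mathcal S|/m\to1$ as $n,m\to\infty$. Put
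$$\gamma=\min_{v>0}\frac{e^v-e^{-3v}}{v}=2.658\ldots$$

**Theorem 5.4 (Critical levels).** As $z\to\infty$, the critical levels are as follows.

| Errors controlled | Laws on which validity is required | $\alpha^*/q$ |
|---|---|---|
| ITE | $\mathcal P$, with any coupling of potential outcomes | $2$ |
| CATE | Gaussian noise with arbitrary positive variance functions | between $2.378$ and $\gamma+o(1)$ |
| CATE | $\mathcal P_=(P)$ | $\gamma+o(1)$ |
| CATE | $\mathcal P$ | $\gamma+o(1)$ |

Whenever $D(z)<1/2$, the last critical level is exactly $2D(z)$. The rule of Proposition 5.3 achieves it, with the true means of $P$ and a suitable $w$.

For comparison, the raw label at level $\alpha/4$ selects everyone once $\alpha>4q$. DCA with exact nuisances does so once $\alpha>2\bar\Phi(\sqrt{z^2+\rho})\sim e^{-\rho/2}q$. This is below what any valid procedure can reach, even one that assumes Gaussian noise.

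## 6 Discussion and Limitations

Our lower bounds concern guarantees that hold over a whole class at the given sample size, as is usual in conformal inference. They do not exclude guarantees that are only pointwise asymptotic, or that rely on known smoothness or known nuisance error rates.

The results for exact variances use rare outliers. They do not cover exact variances combined with a bound on a higher moment. Proposition 5.1(b) and the Gaussian row of Theorem 5.4 use no outliers. The exact constant in that row remains open.

FCA needs known propensities, and we prove no rate for its power. Its histogram learner was chosen for universal consistency. Any learner that enforces (3) keeps the FDR guarantee.

## A Related Work

**Limits of distribution-free inference.** Hiding a mixture in fine covariate cells is an argument of Vovk et al. (2005) and Barber (2020). Barber's sharp bound on interval length in binary regression is the closest precedent for Theorem 4.3. For real responses, Lee and Barber (2021) obtain rates for the conditional mean. Medarametla and Candès (2021) relate conditional median inference to prediction within a factor of two in the level, much as in (1). Theorems 4.2 and 4.3 identify the exact cost within such a factor, for a contrast of two arms under symmetric noise.

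**Conformal methods in causal inference.** Lei and Candès (2021) give ITE intervals that are valid with known propensities. Tao et al. (2026) prove an impossibility result for distribution-free ITE prediction. Alaa et al. (2023) and Liu et al. (2026) justify pseudo-outcomes through stochastic ordering conditions. Yu et al. (2026) treat selection with contaminated responses. Bai and Jin (2026) control general bounded risks among selected units, which offers an alternative to our coin flips. The optimality result of Lu et al. compares thresholds of one fixed score, while ours compares all procedures.

**Fréchet bounds.** The two-marginal bound is due to Makarov (1982) and Rüschendorf (1982). Fan and Park (2010) apply it to treatment effects. Lemma B.1 is a form of the duality of Kellerer (1984). Learning dual functions while relying on weak duality for validity is the approach of Ji et al. (2023). The function $D$ is the bound of Embrechts and Puccetti (2006) for four risks. Its sharpness is due to Wang et al. (2013) and Puccetti and Rüschendorf (2013), whose construction we recall in Section B.7. What is new here is that a four-marginal problem exactly governs CATE selection.

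## B Proofs

### B.1 Cited results and duality

We use three published results.

**(F1) Conformal selection** (Jin and Candès, 2023). Let $(S_i,B_i)$ be i.i.d. over calibration and test units, with $S_i$ continuous and $B_i\in\{0,1\}$. BH at level $a$ applied to (2) satisfies $\mathbb E[\sum_{j\in\mathcal S}B_{n+j}/(|\mathcal S|\vee1)]\le a$.

**(F2) Complete mixability** (Wang and Wang, 2011). If a law on $[a,b]$ has a nonincreasing density and mean at least $a+(b-a)/4$, then four variables with this law can be coupled to have a constant sum.

**(F3) Histogram regression** (Györfi et al., 2002, Theorem 4.2). Suppose the cells meeting any fixed ball shrink uniformly and number $o(n)$. Then cell averages of a square-integrable response converge in mean square to the regression function.

The couplings in Definition 2.2 form a weakly compact set, and the events are closed. So the maxima exist. Maximizers can be chosen measurably in $x$ (Bertsekas and Shreve, 1978, Proposition 7.33).

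**Lemma B.1 (Duality).** Every admissible pair satisfies $\sum_t\int h_t\,dF_t^x\ge\ell(x)$. The infimum of the left side equals $\ell(x)$ over the countable family of rational-valued admissible pairs that are constant on the cells of some $\mathcal I_k$.

*Proof.* The inequality follows by integrating (3) under an optimal coupling and using $h_t\ge0$.

Let $E\subset\mathbb R^4$ be the closed set in (3), and let $E_k$ be the union of the cells of $\mathcal I_k^4$ that meet it. The closures $\bar E_k$ decrease to $E$. Let $\Gamma_k$ maximize $\Gamma(E_k)$ over couplings. This is a finite linear program, since every coupling of the cell indices extends to a coupling of the variables. Along a subsequence, $\Gamma_k$ converges weakly to a coupling $\Gamma$. For each fixed $j$,
$$\limsup_k\Gamma_k(E_k)\le\Gamma(\bar E_j).$$
Letting $j\to\infty$ gives $\inf_k\Gamma_k(E_k)\le\Gamma(E)\le\ell(x)$.

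By linear programming duality, there are step functions with
$$f_1(y_1)+f_2(y_1')+f_3(y_0)+f_4(y_0')\ge\mathbf 1_{E_k}$$
whose integrals sum to $\Gamma_k(E_k)$. Put $h_1=f_1+f_2$ and $h_0=f_3+f_4$. Add this constraint to its copy with primed and unprimed arguments exchanged. The left side of (3) is then at least $2\cdot\mathbf 1_E$.

In particular, $\min h_1+\min h_0\ge0$. Moving a constant from one function to the other makes both nonnegative. Truncating at $2$ preserves (3), and so does rounding up to nearby rationals in $[0,2]$. ∎

### B.2 Proof of Proposition 3.1

Take $\hat\tau\equiv2c$. In both arms, let $Y=0$ with probability $1-\alpha/2$, and $Y=\pm M$ with probability $\alpha/4$ each. Then $\mu_t\equiv0$, $\phi=2(2T-1)Y$ and $V=2\alpha M^2$. Choose $M$ so that $\rho V\ge4c^2$.

A unit with $Y=0$ has $\tilde A^2=4c^2$, so its label is zero. Hence $\max_jp_j\le\alpha/2+o_p(1)$. With probability tending to one, BH selects every candidate. All of them are unreliable. ∎

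### B.3 Proofs of Theorem 4.1 and Proposition 5.3

Condition on $\mathcal D_{\rm tr}$. By Lemma B.1,
$$\tilde\ell(x):=\mathbb E[L_{\hat h}\mid X=x]=\sum_t\int\hat h_t(x,y)\,dF_t^x(y)\ge\ell(x). \tag{4}$$
Generate unobserved treatments, outcomes and labels for the test units in the same way as for calibration units. Given everything the procedure uses, $B_{n+j}$ has mean $\kappa\tilde\ell(X_{n+j})$. So (F1) gives $\kappa\,\mathbb E\langle\tilde\ell\rangle_{\mathcal S}\le\kappa\alpha$. Together with (4) and (1), this proves Theorem 4.1.

For Proposition 5.3, fix $x$ with $A(x)\ge c$. Let $Z_t$ have the law of $\phi-\hat\tau(x)$ given $X=x$ and $T=t$, and let $Z_t'$ be its reflection about its mean. Then $Z_t'$ has the same law as $Z_t$. The four variables sum to $4\theta(x)$, so their absolute values sum to at least $4c$.

For $w>0$, a unit with $\phi-\hat\tau=y$ receives label one with probability
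$$\psi(y)=\min\{1,(|y|-c+w)_+/(4w)\}.$$
Either one of the four values of $\psi$ equals one, or their sum is at least $(4c-4c+4w)/(4w)=1$. For $w=0$, one of the four absolute values is at least $c$. In all cases $\mathbb P(B=1\mid X=x)\ge1/4$. Applying (F1) as before gives $\mathrm{FDR}/4\le\alpha/4$. ∎

### B.4 Proof of Theorem 4.2

A *decomposition* of $P$ is a pair of probability kernels $Q_t(x,u)$, $u\in[0,1]$, with finite means and with $\int_0^1Q_t(x,u)\,du=F_t^x$. Its *hidden error rate* is
$$\lambda(x)=\mathrm{Leb}\{u:|\operatorname{mean}Q_1(x,u)+\operatorname{mean}Q_0(x,u)|\ge c\}.$$
For measurable $\omega:\mathbb R^d\to[0,1]$, let $P_\omega$ be the law with residual distributions $Q_t(x,\omega(x))$.

**Lemma B.2 (Hiding a decomposition).** If a procedure has $\mathrm{FDR}\le\alpha$ at every $P_\omega$, then
$$\mathbb E_P\langle\lambda\rangle_{\mathcal S}\le\alpha+\binom{n+m}2\mathbb P(X_1=X_2).$$

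*Proof.* Let $\omega$ take independent uniform values on the cells of $\mathcal I_k^d$. Averaged over $\omega$, the FDR is at most $\alpha$.

Condition on all $n+m$ covariates, and suppose they lie in distinct cells. Then the $\omega(X_i)$ are independent and uniform. So the reference data have the same conditional law as under $P$. Candidate $j$ is unreliable with probability $\lambda(X_{n+j})$, independently of those data and of the procedure's randomness. The conditional mean of the false discovery proportion therefore equals $\mathbb E_P[\langle\lambda\rangle_{\mathcal S}\mid X_1,\dots,X_{n+m}]$.

It follows that $\mathbb E_P\langle\lambda\rangle_{\mathcal S}$ exceeds $\alpha$ by at most the probability that two covariates share a cell. Apply a union bound and let $k\to\infty$. ∎

To prove the theorem, write an optimal coupling $(R_1,R_1',R_0,R_0')$ as a measurable function of $x$ and a uniform variable $u$. Put
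$$Q_t(x,u)=\tfrac12\delta_{R_t}+\tfrac12\delta_{R_t'}.$$
These laws are symmetric and average to $F_t^x$. So they form a decomposition with every $P_\omega\in\mathcal P$. Their means sum to $(R_1+R_1'+R_0+R_0')/2$, so $\lambda=\ell$. Lemma B.2 gives the bound. The converse implication follows from (1). ∎

### B.5 Proof of Theorem 4.3

**Step 1: The ceiling.** Put $\hat r=|\mathcal S|/m$. Let $W$ be the $L^1$ distance between the empirical quantile function of the $\ell(X_{n+j})$ and the population quantile function. This equals the $L^1$ distance between the distribution functions on $[0,1]$, so $\mathbb EW\le1/(2\sqrt m)$. The selected candidates cost at least as much as the $|\mathcal S|$ cheapest ones. Hence
$$\hat r\,\langle\ell\rangle_{\mathcal S}\ge C(\hat r)-W. \tag{5}$$

Let $u=m^{-1/4}$. If $\hat r\ge u$, then (5) gives $\hat r\le r(\langle\ell\rangle_{\mathcal S}+W/u)$. In all cases, therefore,
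$$\min\{1,\hat r/\pi_1\}\le u/\pi_1+\bar\beta(\langle\ell\rangle_{\mathcal S}+W/u).$$
The function $\bar\beta$ is concave and nondecreasing, with values in $[0,1]$. By Jensen's inequality and Theorem 4.2, the last term has mean at most
$$\bar\beta(\alpha+u/2)\le\bar\beta(\alpha)+u/(2\alpha).$$

With $\hat\pi_1=|\mathcal H_1|/m$, we also have
$$\frac{|\mathcal S\cap\mathcal H_1|}{|\mathcal H_1|\vee1}\le\min\{1,\hat r/\pi_1\}+\frac{|\hat\pi_1-\pi_1|}{\pi_1}. \tag{6}$$
Since $\mathbb E|\hat\pi_1-\pi_1|\le1/(2\sqrt m)$, the first claim of (a) follows.

If $\hat r\to r>0$ in probability, then (5) and Theorem 4.2 give $C(r)/r\le\alpha$. So $r\le r(\alpha)$, which also holds when $r=0$. Now (6) gives the second claim.

**Step 2: The learned label has the optimal mean.** In Steps 2 to 4, population quantities are conditional on $\mathcal D_{\rm tr}$. Let $\mathbb P_n$ denote the training average. For an arm $t$ and cells $K\in\mathcal I_k^d$ and $I\in\mathcal I_k$, put $G_{tKI}=\mathbf 1\{T=t,X\in K,R\in I\}/e_t(X)$. Define
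$$\Delta=\sum_{t,K,I}|(\mathbb P_n-P)G_{tKI}|+\sum_K|(\mathbb P_n-P)\mathbf 1_K|.$$
By Cauchy–Schwarz, $\Delta=O_p\big((|\mathcal I_k|^{d+1}/n)^{1/2}\big)=o_p(1)$. Each $L_h$ is a combination of the $G_{tKI}$ with coefficients in $[0,2]$. Hence
$$\mathbb E\tilde\ell(X)\le\min_{h\in\mathcal A_k}\mathbb EL_h+4\Delta.$$

Enumerate the pairs in Lemma B.1, and let $\lambda_j(x)\le4$ be the sum of integrals for the $j$th pair. Then $\ell=\inf_j\lambda_j$. Given $\epsilon>0$, there is a measurable index $j(x)$, taking finitely many values, with $\mathbb E\lambda_{j(X)}(X)\le\mathbb E\ell(X)+\epsilon$.

For large $k$, this index agrees with a cellwise constant one, taking the same values, outside a set of probability $\epsilon$. So $\min_{\mathcal A_k}\mathbb EL_h\le\mathbb E\ell(X)+5\epsilon$. Since $\tilde\ell\ge\ell$ by (4),
$$\mathbb E|\tilde\ell(X)-\ell(X)|=o_p(1). \tag{7}$$

**Step 3: The score is consistent.** Let $\Pi_k$ denote averaging over covariate cells under $P$. For each cell $K$,
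$$P(K)\big(\hat\ell-\Pi_k\tilde\ell\big)\big|_K=\hat\ell|_K\,(P-\mathbb P_n)\mathbf 1_K+(\mathbb P_n-P)(L_{\hat h}\mathbf 1_K).$$
Summing absolute values gives $\mathbb E|\hat\ell-\Pi_k\tilde\ell|\le2\Delta/\eta$. By (7) and martingale convergence, $\mathbb E|\Pi_k\tilde\ell-\ell|=o_p(1)$.

Also, $\mathbb E[R/e_T(X)\mid X]=\theta(X)$, so $\hat\theta$ is consistent by (F3). Since $\mathbb P(A=c)=0$,
$$\mathbb E|S-g(X)|=o_p(1),\qquad\text{where } g=\ell+\mathbf 1\{A\ge c\}. \tag{8}$$

**Step 4: The BH limit.** Put $H(s)=\mathbb E[\tilde\ell(X)\mathbf 1\{S\le s\}]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $p_j=\kappa H(S_{n+j})+o_p(1)$ uniformly in $j$. The empirical distribution function of the test scores is also uniformly consistent.

BH selects the candidates with the lowest scores, and $H(s)\ge C(\mathbb P(S\le s))$ by (4). Applying this at the largest selected score gives $C(\hat r)\le\alpha\hat r+o_p(1)$. The continuous function $C(r)-\alpha r$ is positive on $(r(\alpha),1]$. Hence $\hat r\le r(\alpha)+o_p(1)$. With (6), this settles (b) when $\alpha<a_0$, since then $r(\alpha)=0$.

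Let $\alpha>a_0$ and $0<r<r(\alpha)$. The function $C$ is convex with initial slope $a_0$, so $C(r)<\alpha r$. Let $\mathcal E_n=\{S\le s_n\}$ have probability $r$. Let $\mathcal E^*$ be an event of probability $r$ collecting the lowest values of $g(X)$, with ties broken by $U$.

Every event $\mathcal E$ of probability $r$ satisfies
$$\mathbb E[\ell\,\mathbf 1_{\mathcal E}]\ge C(r),\qquad\mathbb P(\mathcal E,A\ge c)\ge(r-\pi_1)_+. \tag{9}$$
Both are equalities for $\mathcal E^*$, because unreliable units have the largest possible cost, $\ell=1$. Also $\mathbb E[S\mathbf 1_{\mathcal E_n}]\le\mathbb E[S\mathbf 1_{\mathcal E^*}]$. By (8), the sum of the two gaps in (9) for $\mathcal E_n$ is $o_p(1)$. So each gap is $o_p(1)$.

By (7), $H(s_n)=C(r)+o_p(1)$. Thus $\mathcal E_n$ contains a fraction $r+o_p(1)$ of the candidates, and their p-values are at most $\kappa C(r)+o_p(1)$. Since $C(r)<\alpha r$, BH selects all of them with probability tending to one. The reliable ones among them form a fraction $\min\{r,\pi_1\}+o_p(1)$ of the pool. Letting $r\uparrow r(\alpha)$ proves (b).

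**Step 5: Random levels.** The value $\bar\beta(\alpha)$ is the supremum of $\mathbb E\beta(\mathsf a)$ over finitely supported $\mathsf a\ge0$ with mean $\alpha$. Fix such an $\mathsf a$ and $\epsilon\in(0,1)$. Choose $\epsilon'\in(0,\epsilon\alpha]$ so that $\mathsf a+\epsilon'$ never equals $a_0$.

With probability $\epsilon$, select nothing. Otherwise run FCA at level $\mathsf a+\epsilon'$, selecting everyone if this level is at least one. The FDR is at most $(1-\epsilon)(\alpha+\epsilon')\le\alpha$ throughout $\mathcal P$. By (b), the limiting power is at least $(1-\epsilon)\mathbb E\beta(\mathsf a)$. With (a), this proves (c). ∎

### B.6 Proof of Proposition 4.4

We add rare outliers, following Bahadur and Savage (1956). Let $P'\in\mathcal P$ have means $\mu_t'$ and variances $v_t$. With probability $\epsilon$, replace the outcome by $\mu_t'(x)\pm M_t(x)$ with a fair sign, where
$$\epsilon M_t^2=\max\{v_t,\sigma_t^2\}-(1-\epsilon)v_t.$$
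The new law lies in $\mathcal P$, has the same CATE, and has variances $\max\{v_t,\sigma_t^2\}$. Its FDR differs from that of $P'$ by at most $n\epsilon$. Letting $\epsilon\to0$ proves (a). It also shows:

$(\ast)$ A procedure valid on $\mathcal P_=(P)$ is valid at every law in $\mathcal P$ whose variances are at most those of $P$.

For (b), apply Lemma B.2 with $Q_t=\delta_{R_t}$, where $(R_1,R_0)$ attains $\ell_2$. This is allowed by $(\ast)$, and gives $\mathbb E_P\langle\ell_2\rangle_{\mathcal S}\le\alpha$.

Given the data, candidate $j$ has ITE error at least $c$ with probability at most $\ell_2(X_{n+j})$. This gives the ITE claim. Finally, (1) gives $\mathbb E_P\langle\ell\rangle_{\mathcal S}\le2\alpha$, and Step 1 of Section B.5 uses only such a bound. ∎

### B.7 Proofs of Propositions 5.1 and 5.2

The *upper $p$-tail* of a law is the part carried by quantile levels in $(1-p,1)$. The next lemma is the construction behind Makarov's bound.

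**Lemma B.3 (Tail pairing).** Let $G(y)=\mathbb P(M\ge y)$ and $p\le1$. Suppose $G(y)+G(2z-y)\ge p$ for all $y$. Then the upper $p$-tails of two copies of $M$ can be coupled to have sum at least $2z$.

*Proof.* Let $y(u)=\sup\{y:G(y)\ge u\}$. Pair $y(u)$ with $y(p-u)$ for $0<u<p$. If their sum were below $2z$, some $y>y(u)$ would have $2z-y>y(p-u)$. Then $G(y)+G(2z-y)<u+(p-u)$, a contradiction. ∎

**Proof of Proposition 5.1.** If $|\theta(x)|\ge c$, giving the two residuals opposite noise terms shows that $\ell_2(x)=1$.

Otherwise $z_\pm>0$. For $z,s\ge0$ we have $f(z-s)\ge f(z+s)$, and so $\Psi(z+s)+\Psi(z-s)\ge2\Psi(z)$. Apply Lemma B.3 to the upper $p_+$-tails and, by symmetry, to the lower $p_-$-tails. Any $p_\pm\le2\Psi(z_\pm)$ with $p_++p_-\le1$ are allowed. Since $\Psi$ is convex on $[0,\infty)$,
$$\ell_2(x)\ge\min\{1,2\Psi(z_+)+2\Psi(z_-)\}\ge\min\Big\{1,4\Psi\Big(\frac c{2\sigma(x)}\Big)\Big\}. \tag{10}$$

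In case (a), the right side equals one. So $\langle\ell_2\rangle_{\mathcal S}=\mathbf 1\{\mathcal S\ne\emptyset\}$, and Proposition 4.4(b) applies.

In case (b), the standard normal interquartile range exceeds $1.348$. So the same construction couples normal variables $M_t$, with the means of $F_t^x$ and variance $(1-\rho)\sigma^2(x)$, so that $|M_1+M_0|\ge c$ almost surely. Apply Lemma B.2 with $Q_t=N(M_t,\rho\sigma^2(x))$. ∎

**Proof of Proposition 5.2.** In standardized variables, the event defining $\ell$ is
$$\Big\{\sum_{i=1}^4\xi_i\ge4z_+\Big\}\cup\Big\{\sum_{i=1}^4\xi_i\le-4z_-\Big\}.$$

**Step 1: Upper bound.** Let $\psi(y)=\min\{1,(y-z+w)_+/(4w)\}$. As in Section B.3, $\sum_i\psi(\xi_i)\ge\mathbf 1\{\sum_i\xi_i\ge4z\}$. The mean of the left side is
$$D_z(w):=\int_{-1}^3\Psi(z+ws)\,ds=\frac1w\int_{z-w}^{z+3w}\Psi(y)\,dy.$$
Hence $\ell\le D(z_+)+D(z_-)$.

**Step 2: The minimizer.** Suppose $p:=D(z)\le1/2$. The function $D_z$ has right derivative $-4f(z)<0$ at zero and tends to one at infinity. So it has an interior minimizer $w$. Put $a=z-w$, $b=z+3w$ and $u_0=\Psi(b)$. The first-order condition is
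$$p=\Psi(a)+3u_0. \tag{11}$$
In particular, $a>0$ and $u_0<p/4$. Integration by parts gives
$$\int_a^b(y-a)f(y)\,dy=wp-4wu_0=w\big(\Psi(a)-\Psi(b)\big).$$
So the law of $\xi$ restricted to $[a,b]$ has mass $p-4u_0$ and conditional mean $a+w=z$. By (F2), four copies of this part can be coupled with sum $4z$.

**Step 3: The rest of the tail.** For each $i\in\{1,\dots,4\}$, and for $u\in(0,u_0)$ under Lebesgue measure, set $\xi_i=\Psi^{-1}(u)$. Set the other three coordinates to $\Psi^{-1}(p-3u)$. Together with Step 2, this gives each coordinate exactly its upper $p$-tail. The sum of the coordinates is
$$\chi(u)=\Psi^{-1}(u)+3\Psi^{-1}(p-3u).$$
This is convex on $(0,p/4]$, because $\Psi^{-1}$ is convex on $(0,1/2]$. Also $\chi(u_0)=4z$, and Step 2 gives
$$\int_{u_0}^{p/4}\chi=\int_{u_0}^{p-3u_0}\Psi^{-1}=4z\,(p/4-u_0).$$
So $\chi(u_1)\le4z$ for some $u_1>u_0$. By convexity, $\chi\ge4z$ on $(0,u_0)$.

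**Step 4: Both tails.** Use this coupling on the upper $D(z_+)$-tails and its mirror image on the lower $D(z_-)$-tails. These parts are disjoint. Make all four coordinates equal on the remainder. This proves the first claim.

Now let $\theta=0$ and $D(z)>1/2$, with $z=c/(2\sigma(x))$. The function $D$ is Lipschitz and tends to zero, so $D(z')=1/2$ for some $z'>z$. The coupling for $z'$ shows that $\ell=1$. ∎

### B.8 Proof of Theorem 5.4

Center the residuals and set $\sigma=1$. If a decomposition stays within the required class and has constant hidden error rate $\lambda$, Lemma B.2 gives $\lambda\,\mathbb P(\mathcal S\ne\emptyset)\le\alpha$. Hence $\alpha^*\ge\lambda$. We also use
$$\bar\Phi(z+s/z)/\bar\Phi(z)\to e^{-s}\quad\text{uniformly for bounded }s. \tag{12}$$

**Step 1: Symmetric noise.** Let $D(z)<1/2$. Theorem 4.2 and Proposition 5.2 give $\alpha^*\ge2D(z)$.

Let $w_z$ minimize $D_z$, and use $w=2w_z$ in Proposition 5.3. Under $P$, the proxy $\tilde A$ has the law of $2|\xi|$. Since $z-w_z>0$, we get $4\mathbb P(B=1)=2D(z)$. If $\alpha>2D(z)$, all p-values are below $\alpha/4$ with probability tending to one. So $\alpha^*=2D(z)$.

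By (11), $\bar\Phi(z-w_z)\le D(z)\le4\bar\Phi(z)$. So $zw_z$ stays bounded, by (12). Uniformly for bounded $v>0$, (12) also gives
$$D_z(v/z)/\bar\Phi(z)\to(e^v-e^{-3v})/v.$$
Hence $2D(z)\sim\gamma q$. This also bounds the two middle rows of the table from above.

**Step 2: Exact variances.** Use the coupling of Proposition 5.2, with $p=D(z)$ and $y_*=\bar\Phi^{-1}(p)$. Its four coordinates are all at least $y_*$, all at most $-y_*$, or all equal.

If the two values in arm $t$ differ by at most $2$, let $Q_t$ be uniform on them. Otherwise let $Q_t$ be a point mass at one of them, chosen by a fair coin. This is a decomposition with variances at most one, so $(\ast)$ applies.

The second case requires some $|\xi_i|>y_*+2$. This has probability at most $8\bar\Phi(y_*+2)=o(p)$, since $y_*\to\infty$. Hence $\lambda\ge2p-o(p)=(\gamma-o(1))q$.

**Step 3: Gaussian noise.** Put $v=\log2.3$, $b=z+v/z$ and $t_0=1-z^{-3}$. Stop a standard Brownian motion $(W_t)$ at the earlier of $t_0$ and its exit time from $(-b,b)$. Call this time $\zeta$, and let $M=W_\zeta$. By the strong Markov property, the laws $N(M,1-\zeta)$ average to $N(0,1)$. Their variances are positive.

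Let $0<y\le b$. By the reflection principle, the event $\{\max_{t\le t_0}W_t\ge b\text{ or }W_{t_0}\ge y\}$ has probability
$$\bar\Phi(y/\sqrt{t_0})+\bar\Phi\big((2b-y)/\sqrt{t_0}\big).$$
On this event $M\ge y$, unless the path reaches $-b$ and then returns to zero by time $t_0$. That exception has probability at most $2\bar\Phi(2b)=o(\bar\Phi(z))$. So $G(y)=\mathbb P(M\ge y)$ satisfies, uniformly for $|s|\le v$,
$$G(z+s/z)\ge\big(e^{-s}+e^{s-2v}-o(1)\big)\bar\Phi(z).$$

For $0\le s\le v$, it follows that
$$\frac{G(z+s/z)+G(z-s/z)}{\bar\Phi(z)}\ge2(1+e^{-2v})-o(1).$$
For $s>v$, the same ratio is at least
$$G(z-v/z)/\bar\Phi(z)\ge e^v+e^{-3v}-o(1).$$
Both constants exceed $2.378$. So, for large $z$, Lemma B.3 applies with $p=2.378\,\bar\Phi(z)$ to the upper tails, and by symmetry to the lower tails.

Couple copies $M_1,M_0$ in this way, and draw each $\zeta_t$ from its conditional law given $M_t$. The decomposition $Q_t=N(M_t,1-\zeta_t)$ has $\lambda\ge2p=2.378\,q$.

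**Step 4: Individual effects.** Let $q<1/2$. By (10), some coupling of the potential outcomes gives every unit an ITE error of at least $c$ with probability at least $2q$. The coupling does not affect the observed data. So $\alpha^*\ge2q$.

Conversely, the two potential values of $\phi-\hat\tau(X)$ average to $Y(1)-Y(0)-\hat\tau(X)$. So a unit with ITE error at least $c$ has $\tilde A\ge c$ under at least one assignment, hence with probability at least $1/2$. By (F1), the raw label $\mathbf 1\{\tilde A\ge c\}$ with BH at level $\alpha/2$ controls the ITE FDR under every coupling. At $P$, with the true means, it selects everyone with probability tending to one when $\alpha>2q$. Hence $\alpha^*=2q$. ∎
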